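# Undecidable Threshold Problems for Quantitative Language Automata with Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *quantitative language automaton* (QLA) gives a value to a set or a distribution of infinite words. Henzinger, Kebis, Mazzocchi, and Saraç classified the evaluation and nonemptiness problems for QLAs, but left open several cases in which an aggregator is an expectation. Our main result concerns the expected value of a nondeterministic discounted-sum automaton. For every rational discount factor $\lambda\in(0,1)$ with $1/\lambda\notin\mathbb N$, we construct a fixed automaton for which it is $\Pi^0_1$-complete to decide whether the expected value under a given finite Markov chain is at least a given rational. The condition on $\lambda$ is necessary. The proof rests on a cancellation theorem, which expresses the negation of a nondeterministic discounted-sum automaton on finite words by a rational series and a sum of values of another such automaton. For probabilistic discounted-sum automata and every rational $\lambda\in(0,1)$, we show that best-case evaluation, worst-case evaluation, and non-strict nonemptiness are $\Pi^0_1$-complete. We also show that finite-state nonemptiness is undecidable for expectations of universal limit-average automata.

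## 1. Introduction

A quantitative word automaton (QWA) measures a single execution. It combines the weights along each run by a run aggregator $f$, and the values of the runs by a word aggregator $g$. To measure whole systems, Henzinger, Kebis, Mazzocchi, and Saraç [HKMS25] added a language aggregator $h$, which combines the values of all executions. The choices $h=\mathsf{Inf}$, $h=\mathsf{Sup}$, and $h=\mathbb E$ describe the worst, best, and average behavior.

The main result of [HKMS25] classifies the decision problems for the resulting QLAs by their three aggregators. For discounted sums, evaluation takes polynomial time when $g=h=\mathbb E$. Its decidability was left open when exactly one of $g$ and $h$ is $\mathbb E$. These values can be approximated to any precision, so the question is whether they can be compared exactly with a rational threshold. We answer this question and settle the related nonemptiness problems in Table 1.

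| Problem | $h$ | $g$ | $f$ | [HKMS25] | This paper |
|---|---|---|---|---|---|
| Evaluation | $\mathbb E$ | $\mathsf{Inf},\mathsf{Sup}$ | $\mathsf{DSum}_\lambda$ | Open | $\Pi^0_1$-complete if $1/\lambda\notin\mathbb N$, otherwise decidable (Thm. 4.7) |
| Evaluation | $\mathsf{Inf},\mathsf{Sup}$ | $\mathbb E$ | $\mathsf{DSum}_\lambda$ | Open | $\Pi^0_1$-complete (Thm. 4.3) |
| $\geq$-nonemptiness | $\mathsf{Inf},\mathsf{Sup},\mathbb E$ | $\mathbb E$ | $\mathsf{DSum}_\lambda$ | Open | $\Pi^0_1$-complete (Thm. 5.1) |
| Finite-state $\geq$-nonemptiness | $\mathsf{Sup}$ | $\mathbb E$ | $\mathsf{DSum}_\lambda$ | Open | $\Pi^0_1$-complete (Thm. 5.1) |
| Finite-state $>$- and $\geq$-nonemptiness | $\mathbb E$ | $\mathsf{Inf}$ | $\mathsf{LimInfAvg}$, $\mathsf{LimSupAvg}$ | One case undecidable, three conjectured so | All four undecidable (Thm. 5.2) |

*Table 1. The cases settled here. The discounted-sum results hold for each fixed rational $\lambda\in(0,1)$.*

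**Contribution and Overview.** Section 2 fixes the definitions and Section 3 proves the cancellation theorem. Section 4 treats evaluation, and Section 5 treats nonemptiness and universality.

The first row of Table 1 requires the most work. The reduction in [HKMS25, Thm. 5.11] shows that an automaton $\mathcal A$ is nonnegative on all words exactly when $\mathcal A$ and $\max(\mathcal A,0)$ have the same expectation under the uniform measure. This is an equality between two unknown reals, and comparisons with rationals do not in general decide such an equality. Hence even undecidability of universality does not pass through that reduction to the threshold problem.

One would like to evaluate the difference of the two expectations. A Markov chain can add expectations by branching, but it cannot subtract them, and negating the weights turns a maximum over runs into a minimum. Theorem 3.3 shows that subtraction is nevertheless possible, up to a term that can be computed exactly. We combine it with a simulation of counter machines to obtain a single expectation and a rational threshold.

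**Related Work.** Michaliszyn and Otop [MO20] studied expected values of nondeterministic sum and limit-average automata over Markov chains. Discounted-sum automata with integral $1/\lambda$ can be determinized [BH14], which gives the decidable half of Theorem 4.7. Boker and Hefetz [BH23] simulate counter machines using several discount factors in one automaton. Boker [Bok26] relates the universality problems for a single factor. Bertrand et al. [BGR+26] compute the probability that the discounted sum generated by a Markov chain equals a given rational. For probabilistic discounted-sum automata, the strict threshold problem is undecidable by Madani, Hanks, and Condon [MHC03].

Several of our ingredients are classical. Identity (2) below reflects the decomposition of the permutohedron into hypersimplices (see [Pos09]). Lemma 3.2 borrows the idea of dithering from signal quantization. Lemma 4.4 is an elementary case of known density results [Fen16], proved with the carry rule of rational-base numeration [AFS08]. Using nondeterminism to check each step of a counter machine follows [ABK22]. Section 4.1 combines the passage from matrices to probabilistic automata [Tur69] with real encodings of Post's problem and a squaring trick [BMT77, Dub93, BC03]. Theorem 5.2 uses the familiar method of restarting a finite-word automaton at separators, as in [MO20].

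## 2. Definitional Framework

Throughout, $\lambda=q/p$ with coprime integers $1\le q<p$. We write $x^+=\max(x,0)$. Positions in words are numbered from $0$. All constructions are effective.

### 2.1 Word and Language Automata

We follow [HKMS25]. A *weighted transition system* $\mathcal T$ over a finite alphabet $\Sigma$ has finitely many states, one initial state, and transitions with rational weights. Each state has at least one transition on each letter. The transitions of a state on a letter carry a rational probability distribution, which matters only when $g=\mathbb E$. Parallel transitions are excluded. When a construction with $g=\mathsf{Sup}$ (resp. $\mathsf{Inf}$) produces them, we keep the heaviest (resp. lightest).

The run aggregator $\mathsf{DSum}_\lambda$ maps weights $x_0x_1\cdots$ to $\sum_t\lambda^tx_t$. The aggregators $\mathsf{LimInfAvg}$ and $\mathsf{LimSupAvg}$ take the lower and upper limit of $\frac1n\sum_{t<n}x_t$.

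A QWA $\mathcal A=(g,f,\mathcal T)$ with $g\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$ maps $w\in\Sigma^\omega$ to the infimum, supremum, or expectation of the $f$-values of its runs on $w$. It is called *universal*, *nondeterministic*, or *probabilistic*, respectively. Its top value is $\top_{\mathcal A}=\sup_w\mathcal A(w)$.

A QLA is a pair $\mathbb A=(h,\mathcal A)$. For $h=\mathsf{Inf}$ or $\mathsf{Sup}$, it maps a nonempty language to the infimum or supremum of $\mathcal A$ on that language. For $h=\mathbb E$, it maps a probability measure $\mu$ on $\Sigma^\omega$ to $\int\mathcal A\,d\mu$. The *dual* of an automaton negates the weights and exchanges infima with suprema. It computes the negated function.

Markov chains are finite, have rational probabilities, and emit one letter per transition. We write $\mu_{\mathcal M}$ for the measure induced by a chain $\mathcal M$. For $k\in\mathbb Q$ and ${\triangleright}\in\{>,\geq\}$, we consider the following problems.

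- **Evaluation.** Is $\mathbb A(G)\ge k$? Here $G$ is a nonempty language given by a Büchi automaton if $h\neq\mathbb E$, and a measure given by a Markov chain if $h=\mathbb E$. This is the threshold formulation of [HKMS25, Rem. 4.1].
- **$\triangleright$-Nonemptiness** and **$\triangleright$-universality.** Is $\mathbb A(G)\triangleright k$ for some, respectively every, input $G$? The *finite-state* variants allow only inputs given by Büchi automata or Markov chains.

The class $\Pi^0_1$ consists of the complements of the recursively enumerable ($\Sigma^0_1$) sets. Truncating the sums places discounted evaluation in this class.

**Proposition 2.1.** *Evaluation is in $\Pi^0_1$ for $f=\mathsf{DSum}_\lambda$ and $g,h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$. Moreover, the underlying QWA attains its top value.*

*Proof.* Let $W$ bound the absolute values of the weights. Discarding the weights from position $n$ on changes every run, word, and language value by at most $\varepsilon_n=W\lambda^n/(1-\lambda)$. The truncated language value $v_n$ is a computable rational, and $\mathbb A(G)\ge k$ iff $v_n+\varepsilon_n\ge k$ for all $n$. The same bound shows that the QWA is continuous on the compact space $\Sigma^\omega$. ∎

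### 2.2 Automata on Finite Words

A *finite-word automaton* (FWA) $\mathcal B$ is a nondeterministic finite automaton with rational transition weights. A run with weights $x_0,\dots,x_{n-1}$ has value $\sum_{t<n}\lambda^tx_t$. For $u\in\Sigma^+$, let $\mathcal B(u)$ be the largest value of an accepting run on $u$, or $0$ if there is none.

An FWA is *total* if it has one initial state, all states are final, and every state has a transition on every letter. Adding a disjoint one-state total FWA with zero weights to $\mathcal B$ gives an FWA $\mathcal B^+$ with $\mathcal B^+(u)=\mathcal B(u)^+$.

Let $\eta\colon\Delta\to\Sigma$ be a map between finite alphabets, extended letterwise to words. We call $x$ an *annotation* of $\eta(x)$. For a regular language $K\subseteq\Delta^+$ and a function $F\colon\Delta^+\to\mathbb Q$, the *regular sum* of $F$ is
$$(\mathsf S_KF)(u)=\sum_{x\in K,\ \eta(x)=u}F(x).$$
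A regular sum of a regular sum is again a regular sum, since $\mathsf S_{K'}\mathsf S_KF=\mathsf S_{K\cap\eta^{-1}(K')}F$ for the composed letter map.

A *rational series* is a function $R(a_0\cdots a_{n-1})=\mathbf u\,M_{a_0}\cdots M_{a_{n-1}}\mathbf v$ given by rational matrices and vectors. Rational series include the functions $c^{|u|}$ for $c\in\mathbb Q$ and the indicators of regular languages. They are effectively closed under linear combinations, pointwise products, and regular sums [BR11].

Every deterministic total FWA defines a rational series. To see this, take two copies of it, start in the first, and accept in the second. A transition of weight $x$ gets coefficient $\lambda$ within the first copy, $x$ from the first copy to the second, and $1$ within the second.

## 3. Cancelling Discounted-Sum Automata

Call $F\colon\Sigma^+\to\mathbb Q$ *representable* if $F=R+\mathsf S_K\mathcal C$ for a rational series $R$, a regular language $K$, and an FWA $\mathcal C$. In Section 4.2, a Markov chain will generate the annotations in $K$, and $R$ will be absorbed into the threshold.

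Every FWA is representable. In this section, we prove that its negation is representable too. We first record closure properties and remove the acceptance condition by annotating words with look-ahead information.

**Lemma 3.1.**

1. *Representable functions are closed under addition, multiplication by positive rationals, and regular sums.*
2. *Every FWA defines a regular sum of a total FWA. In particular, $\mathcal C$ may be taken total in the definition of representability.*

*Proof.* (1) For addition, add the rational series and take disjoint unions of the annotation alphabets, the regular languages, and the automata. For multiplication, scale the series and the weights. Closure under regular sums follows from Section 2.2.

(2) Let $\mathcal B$ have state set $Q$. As only nonempty words matter, we may assume that it has one initial state. For an accepted word $u=a_0\cdots a_{n-1}$, let $S_t$ be the set of states from which $a_t\cdots a_{n-1}$ is accepted, and put $\tilde u=(a_0,S_1)\cdots(a_{n-1},S_n)$. The set $K$ of these words is regular, because $S_n$ is the set of final states and $S_t$ is determined by $a_t$ and $S_{t+1}$.

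On a letter $(a,S)\in\Sigma\times2^Q$, let $\tilde{\mathcal B}$ have the $a$-transitions of $\mathcal B$ whose target lies in $S$. A state with no such transition moves to a fresh sink, and all states are final. The runs of $\tilde{\mathcal B}$ on $\tilde u$ are exactly the accepting runs of $\mathcal B$ on $u$. Hence $\mathcal B=\mathsf S_K\tilde{\mathcal B}$. ∎

### 3.1 Cancelling One Comparison

We begin with the maximum of a single discounted sum $y$ and zero. We shift $y$ by all discounted sums with digits in $\{0,\dots,p-1\}$ and by a long range of integers. The shifted values are evenly distributed modulo $1$, so their positive parts add up to an explicit quadratic expression. The unshifted term $y^+$ is one of the summands, and the others cancel it.

**Lemma 3.2.** *For every deterministic total FWA $\mathcal Y$, the function $-\mathcal Y^+$ is representable.*

*Proof.* After scaling, the weights are integers of absolute value at most $W$. Fix an integer $N\ge(W+p)/(1-\lambda)$. Consider a word $u$ of length $n\geq1$, and let $y=\mathcal Y(u)$ and $D=p^{n-1}$. For $d=(d_1,\dots,d_{n-1})\in\{0,\dots,p-1\}^{n-1}$, let
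$$y_d=y+\sum_{t=1}^{n-1}d_t\lambda^t .$$
Then $y_d\in\frac1D\mathbb Z$ and $|y_d|\le N$.

The numbers $y_d$ are distinct modulo $1$. Indeed, suppose that $y_d-y_{d'}\in\mathbb Z$ with $d\neq d'$, and let $t$ be the largest index at which $d$ and $d'$ differ. Multiplying by $p^t$ and reducing modulo $p$ gives $(d_t-d'_t)q^t\equiv0\pmod p$. This is impossible, as $q$ is coprime to $p$. Since there are $D$ vectors $d$, the fractional parts of the $y_d$ are $0,\frac1D,\dots,\frac{D-1}D$, each occurring once.

Let $T(s)=s(s+1)/2$, so that $T(s)-T(s-1)=s$. If $|s|\le N$ and $s$ has fractional part $\phi$, then
$$\sum_{j=-N}^N(s+j)^+=\phi+(\phi+1)+\dots+(s+N)=T(s+N)+\frac{\phi(1-\phi)}2 .$$
We apply this to each $y_d$. Since $\sum_{i=0}^{D-1}\frac iD\left(1-\frac iD\right)=\frac{D^2-1}{6D}$, we obtain
$$\sum_d\sum_{j=-N}^N(y_d+j)^+=\sum_dT(y_d+N)+\frac{p^{n-1}-p^{1-n}}{12}.\tag{1}$$

Let $\mathcal Y'$ be the deterministic total FWA over $\Sigma\times\{-N,\dots,N\}$ that simulates $\mathcal Y$ and adds the second component of each letter to the weight. On $u$ annotated with $j,d_1,\dots,d_{n-1}$, its value is $y_d+j$.

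The function $T(\mathcal Y'+N)$ is a rational series. Summing it over the annotations with $j=0$ shows that the right-hand side of (1) is a rational series $R(u)$. Let $K$ be the regular language of annotations with $(j,d)\ne(0,0)$. Equation (1) says that $\mathcal Y^++\mathsf S_K(\mathcal Y')^+=R$. Therefore $-\mathcal Y^+=-R+\mathsf S_K(\mathcal Y')^+$. ∎

### 3.2 Cancelling Arbitrary Nondeterminism

A general FWA maximizes over unboundedly many runs. We reduce this maximum to pairwise comparisons, one position at a time. The sum of the pairwise maxima of a list, minus the overall maximum, is a maximum of linear forms with nonnegative coefficients. For a list of bounded length, another FWA can compute this correction.

**Theorem 3.3.** *For every rational $\lambda\in(0,1)$ and every FWA $\mathcal B$, the function $-\mathcal B$ is representable.*

*Proof.* By Lemma 3.1, we may assume that $\mathcal B$ is total. For some $m\ge2$, list the transitions of each state on each letter with indices in $[m]=\{1,\dots,m\}$, allowing repetitions. Let $J=\{1,2\}\times[m]$, ordered lexicographically.

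*The correction function.* For $z\in\mathbb R^J$, define
$$H(z)=\sum_{i<j}\max(z_i,z_j)-\max_iz_i .$$
If $z_{(1)}\ge\dots\ge z_{(2m)}$ are the sorted entries, the first sum equals $\sum_r(2m-r)z_{(r)}$. Thus $H$ applies the nonincreasing coefficients $(2m-2,\,2m-2,\,2m-3,\dots,1,0)$ to the sorted entries. Let $\Lambda\subseteq\mathbb N^J$ be the set of permutations of this vector. The rearrangement inequality gives
$$H(z)=\max_{\alpha\in\Lambda}\sum_{i\in J}\alpha_iz_i.\tag{2}$$

*Expanding the maximum.* Fix $u$ of length $n$. A word $\pi\in[m]^t$ with $t\leq n$ determines a run on the first $t$ letters of $u$. Let $z(\pi)$ be the largest value of a run on $u$ that extends it. Then $z(\varepsilon)=\mathcal B(u)$, and $z(\pi)=\max_{c\in[m]}z(\pi c)$ when $t<n$.

Let $\Gamma$ be the set of pairs $\gamma=(\gamma(1),\gamma(2))\in J^2$ with $\gamma(1)<\gamma(2)$. To each $\tau\in\Gamma^t$ with $t\le n$, we assign two words $\pi^\tau_1,\pi^\tau_2\in[m]^t$. For $i=(b,c)\in J$, write $\pi^\tau[i]=\pi^\tau_b\,c$. The words are defined by
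$$\pi_1^\varepsilon=\pi_2^\varepsilon=\varepsilon,\qquad \pi_b^{\tau\gamma}=\pi^\tau[\gamma(b)]\quad(b=1,2).$$
So each letter of $\tau$ selects two of the $2m$ one-step extensions of the current pair.

Put $P_\tau=\max\big(z(\pi_1^\tau),z(\pi_2^\tau)\big)$. For $|\tau|<n$, put $H_\tau=H\big((z(\pi^\tau[i]))_{i\in J}\big)$. In this case $P_\tau=\max_{i\in J}z(\pi^\tau[i])$, so the definition of $H$ gives
$$P_\tau+H_\tau=\sum_{\gamma\in\Gamma}P_{\tau\gamma}.$$
Summing over all $\tau$ with $|\tau|<n$ and using $P_\varepsilon=\mathcal B(u)$, we get
$$-\mathcal B(u)=\sum_{|\tau|<n}H_\tau-\sum_{|\tau|=n}P_\tau.\tag{3}$$

*The annotations.* Let $x_{u,\tau}$ be $u$ with three extra tracks that carry $\tau$, $\pi_1^\tau$, and $\pi_2^\tau$, padded with blanks to length $n$. For $\tau=\gamma_1\cdots\gamma_t$, we have $\pi_b^\tau=c_1\cdots c_t$ iff there are $b_0,\dots,b_t\in\{1,2\}$ with
$$b_t=b\quad\text{and}\quad\gamma_r(b_r)=(b_{r-1},c_r)\ \text{ for }1\le r\le t.$$
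A finite automaton can guess and check such a sequence. Hence the words $x_{u,\tau}$ with $|\tau|<|u|$ form a regular language $K_<$, and those with $|\tau|=|u|$ form a regular language $K_=$. For fixed $u$, each $\tau$ gives exactly one annotation, and distinct $\tau$ give distinct annotations.

*The first sum in (3).* Let the FWA $\mathcal C$ choose $\alpha\in\Lambda$ initially and simulate one copy of $\mathcal B$ for each $i=(b,c)\in J$. Copy $i$ follows the track $\pi_b^\tau$, takes transition number $c$ at the first blank, and continues nondeterministically. If the copies take transitions of weights $x_i$, then $\mathcal C$ takes a transition of weight $\sum_i\alpha_ix_i$. All states are final.

The copies choose their continuations independently, and every $\alpha_i$ is nonnegative. Hence the best value for a fixed $\alpha$ is $\sum_i\alpha_iz(\pi^\tau[i])$. By (2), $\mathcal C(x_{u,\tau})=H_\tau$. The first sum is therefore $(\mathsf S_{K_<}\mathcal C)(u)$.

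*The second sum in (3).* Let $\mathcal Y_b$ be the deterministic total FWA that simulates $\mathcal B$ along the track $\pi_b^\tau$, taking transition number $1$ on blanks. For $|\tau|=n$, we have $\mathcal Y_b(x_{u,\tau})=z(\pi_b^\tau)$, and so
$$-P_\tau=\big(-\mathcal Y_2-(\mathcal Y_1-\mathcal Y_2)^+\big)(x_{u,\tau}).$$
Both $-\mathcal Y_2$ and $\mathcal Y_1-\mathcal Y_2$ are computed by deterministic total FWAs. By Lemmas 3.1 and 3.2, the function in parentheses is representable, and so is its regular sum over $K_=$. Equation (3) now shows that $-\mathcal B$ is representable. ∎

## 4. Solving Evaluation

We now study discounted-sum QLAs in which exactly one of $g$ and $h$ is $\mathbb E$. Section 4.1 treats $g=\mathbb E$ and is independent of Section 3. Section 4.2 treats $h=\mathbb E$ and proves the main result.

### 4.1 Nonprobabilistic Evaluation

**QLAs with Probabilistic QWAs.** A probabilistic automaton can implement any affine recursion that contracts at least as fast as the discount factor. Negative coefficients are handled by keeping a negated copy of each coordinate.

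**Lemma 4.1.** *Let $\Phi\colon\Sigma^\omega\to\mathbb R^d$ be bounded and satisfy $\Phi(aw)=c_a+M_a\Phi(w)$, with rational $c_a$ and $M_a$. Suppose that every row of every $M_a$ has $\ell_1$-norm at most $\lambda$. Then $\Phi_1$ is computed by a QWA $(\mathbb E,\mathsf{DSum}_\lambda,\mathcal T)$ with $2d+1$ states.*

*Proof.* The states are the pairs $(i,\sigma)\in[d]\times\{1,-1\}$ and a sink with zero weights. The initial state is $(1,1)$. On $a$, the state $(i,\sigma)$ moves to $(j,\sigma\operatorname{sgn}M_a[i,j])$ with probability $|M_a[i,j]|/\lambda$, and to the sink with the remaining probability. All these transitions have weight $\sigma c_a[i]$.

The expected values from the states $(i,\sigma)$ and the functions $\sigma\Phi_i$ satisfy the same one-step equations. Their supremum distance is therefore at most $\lambda$ times itself. It is finite, so it is zero. ∎

An instance of Post's correspondence problem consists of two nonerasing morphisms $\varphi,\psi\colon\Sigma^*\to\{1,2\}^*$. A *finite solution* is a word $u\in\Sigma^+$ with $\varphi(u)=\psi(u)$. An *infinite solution* is a word $w\in\Sigma^\omega$ with $\varphi(w)=\psi(w)$. The existence of a finite solution is $\Sigma^0_1$-complete [Pos46], and that of an infinite solution is $\Pi^0_1$-complete [Fin15].

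We read the two images as real numbers in a large base and let the automaton compute their squared distance.

**Proposition 4.2.** *From $\varphi$ and $\psi$, one can construct a QWA $\mathcal A=(\mathbb E,\mathsf{DSum}_\lambda,\mathcal T)$ with $15$ states over $\Sigma\cup\{\#\}$ such that:*

1. *for $w\in\Sigma^\omega$ we have $\mathcal A(w)\le0$, with equality iff $w$ is an infinite solution;*
2. *some word has a positive value iff there is a finite solution.*

*Proof.* Choose an integer $b\ge1+8/\lambda$, and let $\kappa=2/(b-1)\le\lambda/4$. For a finite or infinite word $s$ over $\{1,2\}$, let $\nu(s)=\sum_ts_tb^{-t-1}$. The map $\nu$ is injective and takes values in $[0,\kappa]$.

Given an infinite word $w$, let $u$ be its longest prefix without $\#$, possibly $w$ itself. Put $x(w)=\nu(\varphi(u))$ and $y(w)=\nu(\psi(u))$. Put $z(w)=b^{-2|\varphi(u)|-2|\psi(u)|}$ if $u$ is finite, and $z(w)=0$ otherwise. Define
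$$\Phi=(\Phi_1,\ x,\ y,\ x^2,\ xy,\ y^2,\ z),$$
where $\Phi_1=z-(x-y)^2$, except that $\Phi_1=0$ on words beginning with $\#$.

The vector $\Phi(\#w)$ is constant. For $a\in\Sigma$, we have
$$x(aw)=x_a+r_ax(w),\qquad y(aw)=y_a+s_ay(w),\qquad z(aw)=r_a^2s_a^2z(w),$$
where $x_a=\nu(\varphi(a))$, $y_a=\nu(\psi(a))$, $r_a=b^{-|\varphi(a)|}$, and $s_a=b^{-|\psi(a)|}$ all lie in $[0,\kappa]$. Expanding the products gives an affine recursion for $\Phi$. The rows for $x,y,z$ have norm at most $\kappa$, those for $x^2,xy,y^2$ at most $3\kappa^2$, and the row for $\Phi_1$ at most $13\kappa^2$. All these bounds are at most $\lambda$, so Lemma 4.1 yields $\mathcal A=\Phi_1$.

On $\Sigma^\omega$ we have $\mathcal A=-(x-y)^2$, which proves item 1. Suppose now that $u$ is finite and nonempty. If $u$ is a solution, the value is $z>0$. Otherwise $x-y$ is a nonzero integer multiple of $\sqrt z$, and the value is at most $0$. This proves item 2. ∎

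**Theorem 4.3.** *Fix a rational $\lambda\in(0,1)$ and $h\in\{\mathsf{Inf},\mathsf{Sup}\}$. Evaluation of QLAs $(h,(\mathbb E,\mathsf{DSum}_\lambda,\mathcal T))$ is $\Pi^0_1$-complete. Hardness holds when $\mathcal T$ has $15$ states and the input language consists of all words.*

*Proof.* Membership follows from Proposition 2.1. For hardness, take $\mathcal A$ from Proposition 4.2. For $h=\mathsf{Sup}$, restrict $\mathcal A$ to $\Sigma$. Its top value is attained, so it is at least $0$ iff there is an infinite solution. For $h=\mathsf{Inf}$, take the dual of $\mathcal A$ over $\Sigma\cup\{\#\}$. Its infimum is at least $0$ iff there is no finite solution. ∎

For $h=\mathsf{Inf}$, undecidability without the bound on states can also be derived from [MHC03] by duality. The case $h=\mathsf{Sup}$ is the non-strict threshold problem.

### 4.2 Probabilistic Evaluation

**Encoding Counter Machines.** When $1/\lambda$ is not an integer, a block of bounded digits can approximate any real number at the scale of its last position. This lets blocks that lie far apart in a word have comparable values despite discounting. Let $\beta=p/q$ and $\mathsf D=\{-(p-1),\dots,p-1\}$.

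**Lemma 4.4.** *If $q\ge2$, the finite sums $\sum_{j\geq0}d_j\beta^j$ with $d_j\in\mathsf D$ are dense in $\mathbb R$.*

*Proof.* By Bézout's identity, the ring $\mathbb Z[\beta]$ contains $1/q$, so it is dense. Write one of its elements as $\sum_jd_j\beta^j$ with integer coefficients. If $|d_j|\ge p$, let $\sigma$ be the sign of $d_j$, subtract $\sigma p$ from $d_j$, and add $\sigma q$ to $d_{j+1}$. This preserves the value and lowers $\sum_j|d_j|$ by at least $p-q\geq1$. After finitely many steps, all coefficients lie in $\mathsf D$. ∎

Let $\mathsf{Op}=\{\mathsf{inc}_j,\mathsf{dec}_j,\mathsf{zero}_j\mid j=1,2\}$. A sequence of operations is *valid* if, starting with both counters at zero, every $\mathsf{dec}_j$ finds counter $j$ positive and every $\mathsf{zero}_j$ finds it zero. By the halting problem for two-counter machines [Min67], it is $\Sigma^0_1$-complete to decide whether a regular language $P\subseteq\mathsf{Op}^+$ contains a valid sequence.

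We record a lower and an upper bound for each counter at each step. Only strict inequalities between these bounds are checked, so approximate values suffice.

**Proposition 4.5.** *Suppose that $1/\lambda\notin\mathbb N$. There is an FWA $\mathcal B$ with the following property. From a regular $P\subseteq\mathsf{Op}^+$, one can construct a regular language $L_P$ such that $P$ contains a valid sequence iff $\mathcal B(u)<0$ for some $u\in L_P$.*

*Proof.* Over $\mathsf D\cup\mathsf{Op}\cup\{\diamond\}$, consider words of the form
$$E\diamond X_0\,o_1\,X_1\cdots o_N\,X_N .$$
Here $E\in\mathsf D^*$ is a block of digits, and each $X_i$ consists of four such blocks separated by $\diamond$. Let $L_P$ consist of these words with $o_1\cdots o_N\in P$.

The *value* of a block is $\sum_td_t\lambda^t$, where $t$ ranges over its positions in the whole word. Let $e$ be the value of $E$, and let $\ell_{i,1},r_{i,1},\ell_{i,2},r_{i,2}$ be the values of the blocks of $X_i$. Let $\delta_{i,j}\in\{-1,0,1\}$ be the effect of $o_i$ on counter $j$. For $j=1,2$ and $1\le i\le N$, we require:

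- (a) $e>0$ and $\ell_{0,j}<0<r_{0,j}$;
- (b) $\ell_{i,j}<\ell_{i-1,j}+\delta_{i,j}e$ and $r_{i,j}>r_{i-1,j}+\delta_{i,j}e$;
- (c) $\ell_{i-1,j}>0$ if $o_i=\mathsf{dec}_j$, and $r_{i-1,j}<e$ if $o_i=\mathsf{zero}_j$.

Each inequality says that a linear form in the block values is negative. The form has coefficients in $\{-1,0,1\}$ and involves only $E$ and at most two consecutive groups $X_i$. Up to the index $i$, there are finitely many such forms.

The automaton $\mathcal B$ initially guesses a form and, for (b) and (c), the operation $o_i$. It chooses the index $i$ nondeterministically while reading, and rejects if the operation there differs from its guess. Each digit receives the weight obtained by multiplying it by the coefficient of its block. All other letters receive weight $0$. The values of the accepting runs are exactly the values of the forms. Hence, for $u\in L_P$, we have $\mathcal B(u)<0$ iff (a)–(c) hold. Note that $\mathcal B$ does not depend on $P$.

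Let $c_{i,j}=\delta_{1,j}+\dots+\delta_{i,j}$, and suppose that (a)–(c) hold. Induction with (a) and (b) gives $\ell_{i,j}<c_{i,j}e<r_{i,j}$. By (c), every decrement occurs at a positive counter, so the counters stay nonnegative. Again by (c), every zero test occurs at a counter below $1$. The sequence is therefore valid.

Conversely, let $o_1\cdots o_N\in P$ be valid. The target values
$$e=1,\qquad \ell_{i,j}=c_{i,j}-\frac{i+1}{N+2},\qquad r_{i,j}=c_{i,j}+\frac{i+1}{N+2}$$
satisfy (a)–(c). For some $\varepsilon>0$, so do all values within $\varepsilon$ of these targets.

We fill in the blocks from right to left. Suppose that the current block is followed by $m$ letters, which are already fixed. If it has digits $d_s\cdots d_0$ and the completed word has length $n$, its value is
$$\lambda^{n-1}\cdot\beta^m\sum_{j=0}^sd_j\beta^j .$$
By Lemma 4.4, we can choose the digits so that $\beta^m\sum_jd_j\beta^j$ is within $\varepsilon$ of the target. This choice does not depend on $n$. The positive factor $\lambda^{n-1}$ is common to all blocks, and the inequalities are homogeneous. Thus the completed word satisfies (a)–(c). ∎

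**From Representable Functions to Expectations.** We next let a Markov chain emit each permitted annotation with a probability that depends only on its length. The contribution of the rational series is then a geometric series of matrices, whose sum is rational.

**Lemma 4.6.** *For every representable $F\colon\Sigma^+\to\mathbb Q$, there is a QLA $\mathbb A=(\mathbb E,(\mathsf{Sup},\mathsf{DSum}_\lambda,\mathcal T))$ with the following property. From a regular $L\subseteq\Sigma^+$, one can compute a Markov chain $\mathcal M$ and rationals $\theta>0$, $Z>0$, and $k$ such that*
$$\mathbb A(\mu_{\mathcal M})=k+\frac1Z\sum_{u\in L}\theta^{|u|}F(u),$$
*where the series converges absolutely.*

*Proof.* By Lemma 3.1, write $F=R+\mathsf S_K\mathcal C$ with $\mathcal C$ total over $\Delta$ and letter map $\eta\colon\Delta\to\Sigma$. Obtain $\mathcal T$ from $\mathcal C$ by adding a letter $\#$ that leads, with weight $0$, from every state to a sink with zero weights. The resulting QWA maps $x\#^\omega$ to $\mathcal C(x)$ for $x\in\Delta^+$, and maps $\#^\omega$ to $0$.

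Given $L$, let $(\mathbf u,(M_a)_a,\mathbf v)$ represent the product of $R$ with the indicator of $L$. Choose a rational $\theta>0$ with $\theta|\Delta|<1$ and $\theta\sum_a\|M_a\|_\infty<1$. With $M=\sum_aM_a$, the series
$$r=\sum_{u\in L}\theta^{|u|}R(u)=\mathbf u\,\theta M(I-\theta M)^{-1}\mathbf v$$
converges absolutely to a computable rational.

Take a complete deterministic automaton for $K_L=\{\varepsilon\}\cup(K\cap\eta^{-1}(L))$. For a state $s$, let $Z_s$ be the sum of $\theta^{|x|}$ over the words $x$ accepted from $s$. Since $\theta|\Delta|<1$, these numbers are the unique solution of
$$Z_s=[s\text{ is final}]+\theta\sum_{a\in\Delta}Z_{s\cdot a},$$
and so they are computable rationals. Let $Z\ge1$ be the value at the initial state.

The chain $\mathcal M$ has the states $s$ with $Z_s>0$ and an absorbing state that emits $\#$. From $s$, it emits $a$ and moves to $s\cdot a$ with probability $\theta Z_{s\cdot a}/Z_s$. If $s$ is final, it emits $\#$ and moves to the absorbing state with probability $1/Z_s$. The products telescope, so each word $x\#^\omega$ with $x\in K_L$ has probability $\theta^{|x|}/Z$. These probabilities sum to $1$. As $\mathcal C$ is bounded, we get
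$$Z\cdot\mathbb A(\mu_{\mathcal M})=\sum_{u\in L}\theta^{|u|}(\mathsf S_K\mathcal C)(u)=\sum_{u\in L}\theta^{|u|}F(u)-r,$$
with absolutely convergent series. Set $k=-r/Z$. ∎

**QLAs with Nondeterministic and Universal QWAs.** We can now prove the main result. By cancellation, the negative part of the automaton from Proposition 4.5 is representable. A valid sequence of operations then moves the expectation strictly away from a known rational.

**Theorem 4.7.** *Fix a rational $\lambda\in(0,1)$ and $g\in\{\mathsf{Inf},\mathsf{Sup}\}$. Evaluation of QLAs $(\mathbb E,(g,\mathsf{DSum}_\lambda,\mathcal T))$ is decidable if $1/\lambda\in\mathbb N$, and $\Pi^0_1$-complete otherwise. In the latter case, hardness holds under either one of the following restrictions:*

1. *$\mathcal T$ is a fixed system depending only on $\lambda$ and $g$, and the Markov chain and threshold are the input;*
2. *the letters are independent and uniformly distributed, and $\mathcal T$, its alphabet, and the threshold are the input.*

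*Proof.* If $1/\lambda$ is an integer, every complete discounted-sum automaton with rational weights can be effectively determinized [BH14]. For a deterministic automaton the word aggregator is irrelevant, and the expectation is the solution of a rational linear system [HKMS25, Thm. 5.12].

Suppose that $1/\lambda\notin\mathbb N$. Membership in $\Pi^0_1$ follows from Proposition 2.1. Let $\mathcal B$ be the FWA of Proposition 4.5, and let
$$F=\mathcal B-\mathcal B^+=\min(\mathcal B,0).$$
By Theorem 3.3 and Lemma 3.1, both $F$ and $-F=\mathcal B^+-\mathcal B$ are representable.

For $g=\mathsf{Sup}$, apply Lemma 4.6 to $F$. This fixes a QLA $\mathbb A$. Given a regular $P\subseteq\mathsf{Op}^+$, compute $\mathcal M$ and $k$ for the language $L_P$. Since $F\le0$, we have $\mathbb A(\mu_{\mathcal M})\ge k$ iff $F$ vanishes on $L_P$. By Proposition 4.5, this holds iff $P$ contains no valid sequence, which is a $\Pi^0_1$-hard condition.

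For $g=\mathsf{Inf}$, apply Lemma 4.6 to $-F$, obtaining $\mathbb A'$, $\mathcal M'$, and $k'$. Since $-F\ge0$, we have $\mathbb A'(\mu_{\mathcal M'})\le k'$ iff $P$ contains no valid sequence. The dual of $\mathbb A'$ has word aggregator $\mathsf{Inf}$, and its value is at least $-k'$ in exactly this case. This proves item 1.

For item 2, let $m$ be a common denominator of the probabilities of the chain. At each state of the chain, distribute the letters of $[m]$ among the outgoing transitions, giving $j$ letters to a transition of probability $j/m$. This defines a deterministic letter-to-letter transducer that maps the uniform measure on $[m]^\omega$ to the measure of the chain. Its product with $\mathcal T$ has the required expectation under the uniform measure. ∎

**Remark 4.8.** In both reductions, the value never exceeds the threshold. Hence, for $1/\lambda\notin\mathbb N$, it is also undecidable whether the expectation equals a given rational. By duality, deciding whether it strictly exceeds a given rational is $\Sigma^0_1$-complete.

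## 5. Deciding Nonemptiness and Universality

A QLA is $\geq$-nonempty for $k$ iff its dual is not $>$-universal for $-k$. The same holds with the two comparisons exchanged, and under the finite-state restriction. We therefore state the results for nonemptiness only.

**QLAs with Probabilistic Discounted-Sum QWAs.** Because the top value is attained, non-strict nonemptiness is the same question as best-case evaluation on all words. This settles the cases not covered by [HKMS25, Thm. 6.14].

**Theorem 5.1.** *Fix a rational $\lambda\in(0,1)$ and $h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$. The $\geq$-nonemptiness problem for QLAs $(h,(\mathbb E,\mathsf{DSum}_\lambda,\mathcal T))$ is $\Pi^0_1$-complete, even when $\mathcal T$ has $15$ states. For $h=\mathsf{Sup}$, the same holds for the finite-state variant.*

*Proof.* Let $\mathcal A$ be the underlying QWA. No input has a value above $\top_{\mathcal A}$. By Proposition 2.1, some word $w$ attains $\top_{\mathcal A}$. So does the language $\{w\}$ or, for $h=\mathbb E$, the point mass at $w$. For $h=\mathsf{Sup}$, the $\omega$-regular language of all words attains it too. Each problem is thus equivalent to $\top_{\mathcal A}\ge k$, and Theorem 4.3 applies. ∎

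**QLAs with Universal Limit-Average QWAs.** For $h=\mathbb E$, finite-state nonemptiness is shown undecidable in [HKMS25, Thm. 6.6] for $\mathsf{LimInfAvg}$ with a strict threshold. The other three cases are conjectured there to be undecidable. One reduction covers all four. It uses the fact that, almost surely, a finite Markov chain emits a separator either finitely often or with positive frequency.

**Theorem 5.2.** *Let $f\in\{\mathsf{LimInfAvg},\mathsf{LimSupAvg}\}$ and ${\triangleright}\in\{>,\geq\}$. Finite-state $\triangleright$-nonemptiness is undecidable for QLAs $(\mathbb E,(\mathsf{Inf},f,\mathcal T))$.*

*Proof.* Let $\mathcal W$ be a nondeterministic finite automaton over $\Sigma$ with integer weights. Write $\mathcal W(u)$ for the least undiscounted weight of an accepting run on $u$, or $\infty$ if there is none. It is undecidable whether $\mathcal W(u)\ge1$ for some $u\in\Sigma^*$ [Kro94, ABK22].

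Build $\mathcal T$ over $\Sigma\cup\{\#\}$ from $\mathcal W$ by adding an initial state $\iota$, two states $s_+$ and $s_-$, and the following transitions.

- On $\#$, each final state of $\mathcal W$ moves to each initial state of $\mathcal W$ with weight $-\frac12$.
- The state $\iota$ loops on every letter with weight $1$. With weight $0$, it may move to $s_-$ on every letter, and to any initial state of $\mathcal W$ on $\#$.
- The state $s_-$ loops on the letters of $\Sigma$ with weight $-1$.
- Every state, including $s_+$, moves to $s_+$ on every letter with weight $1$.

Let $\mathcal A=(\mathsf{Inf},f,\mathcal T)$.

Suppose that $\mathcal W(u)\ge1$, and consider a run on $(\#u)^\omega$. It cannot stay in $s_-$ forever. If it stays in $\iota$ or reaches $s_+$, its value is $1$. Otherwise it eventually stays in $\mathcal W$ and gains at least $\frac12$ per period. Hence $\mathcal A((\#u)^\omega)\ge1/(2|u|+2)$. The Markov chain that emits this word with probability $1$ has a positive value.

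Suppose instead that $\mathcal W(u)\le0$ for all $u$, and fix any Markov chain. A word with finitely many $\#$ has a run that eventually stays in $s_-$, so its value is at most $-1$. By the ergodic theorem for the bottom components of the chain, in almost every remaining word $\#$ has a limiting frequency $\rho>0$. Let $t_1<t_2<\cdots$ be the positions of $\#$ in such a word. Then $t_i/i\to1/\rho$, and hence $t_{i+1}-t_i=o(t_i)$.

Consider the run that enters $\mathcal W$ at position $t_1$ and follows an accepting run of nonpositive weight between any two consecutive separators. Its total weight up to a position in $[t_i,t_{i+1})$ is at most
$$t_1-\frac{i-1}2+W\,(t_{i+1}-t_i),$$
where $W$ bounds the absolute weights of $\mathcal W$. Both limit averages of this run are therefore at most $-\rho/2$. Thus $\mathcal A<0$ almost surely, and the expectation is negative.

For either comparison, $(\mathbb E,\mathcal A)$ is finite-state nonempty for the threshold $0$ iff $\mathcal W(u)\ge1$ for some $u$. ∎

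## 6. Conclusion

We settled the open evaluation cases of [HKMS25] that involve an expectation, the open nonemptiness cases with probabilistic word automata, and the finite-state limit-average cases with language aggregator $\mathbb E$. For discounted sums, the position of the expectation matters. An expectation over runs followed by optimization over words is undecidable for every rational discount factor. Optimization over runs followed by an expectation over words is decidable exactly when $1/\lambda$ is an integer.

We have not addressed unrestricted $\geq$-nonemptiness for universal discounted-sum or limit-average automata. The proof of Theorem 4.7 also uses an unbounded number of runs per word. It leaves open whether the threshold problem for expectations is decidable for finitely ambiguous discounted-sum automata.

## References

- [ABK22] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *Inf. Comput.* 282, 2022.
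- [AFS08] S. Akiyama, C. Frougny, J. Sakarovitch. Powers of rationals modulo 1 and rational base number systems. *Israel J. Math.* 168, 2008.
- [BC03] V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36, 2003.
- [BGR+26] N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.
- [BH14] U. Boker, T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Log. Methods Comput. Sci.* 10(1), 2014.
- [BH23] U. Boker, G. Hefetz. On the comparison of discounted-sum automata with multiple discount factors. *FoSSaCS*, 2023.
- [BMT77] A. Bertoni, G. Mauri, M. Torelli. Some recursively unsolvable problems relating to isolated cutpoints in probabilistic automata. *ICALP*, 1977.
- [Bok26] U. Boker. Discounted-sum automata – reductions between the universality problems. *EXPRESS/SOS*, EPTCS 458, 2026. arXiv:2612.01332.
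- [BR11] J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press, 2011.
- [Dub93] S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7, 1993.
- [Fen16] D.-J. Feng. On the topology of polynomials with bounded integer coefficients. *J. Eur. Math. Soc.* 18, 2016.
- [Fin15] O. Finkel. The exact complexity of the infinite Post correspondence problem. *Inf. Process. Lett.* 115, 2015.
- [HKMS25] T. A. Henzinger, P. Kebis, N. Mazzocchi, N. E. Saraç. Quantitative language automata. *CONCUR*, 2025. Numbering refers to the extended version, arXiv:2506.05158.
- [Kro94] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Int. J. Algebra Comput.* 4(3), 1994.
- [MHC03] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
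- [Min67] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
- [MO20] J. Michaliszyn, J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *J. Comput. Syst. Sci.* 108, 2020.
- [Pos46] E. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 1946.
- [Pos09] A. Postnikov. Permutohedra, associahedra, and beyond. *Int. Math. Res. Not.*, 2009.
- [Tur69] P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.
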